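\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bw}{\mathbf w}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\by}{\mathbf y}
\newcommand{\bH}{\mathbf H}
\newcommand{\bM}{\mathbf M}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bone}{\mathbf 1}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\bDelta}{\boldsymbol\Delta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bsigma}{\boldsymbol\sigma}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}

\title{\bf Optimal Risk Approximations with Gross Exposure Constraints
for Vast Portfolios under Non-synchronous and Noisy Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}

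\begin{document}
\maketitle

\begin{abstract}
Fan, Zhang and Yu (2008) proved that the oracle, actual and empirical risks of
a portfolio chosen with gross exposure at most $c$ differ by $O(a_nc^2)$, where
$a_n$ is the largest elementwise error of the estimated covariance matrix. For
non-synchronous or noisy high-frequency prices, later work brought $a_n$ down
to its optimal order but left the factor $c^2$ in place. We show that the
resulting bound is not optimal. With $a_n$ of this optimal order, a portfolio
computed by convex programming makes the three risks agree to order
$a_nc^{3/2}r^{1/4}+a_n^{4/3}c^2$, where $r$ is the unknown oracle risk. No
sparsity, factor structure or lower bound on eigenvalues is assumed, and
leverage effects and endogenous trading times are allowed. The rate holds when
the spot covariance matrix is bounded by a multiple of its time average.
Without this condition, it holds with $a_n$ multiplied by the square root of a
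logarithm, and is still never of larger order than $a_nc^2$. A matching minimax
lower bound shows that the exponents $3/2$, $1/4$ and $4/3$ are sharp. Either
microstructure noise or non-synchronous trading alone forces them.
\end{abstract}

\section{Introduction}

The minimum variance portfolio of Markowitz (1952) is hard to estimate when
there are many assets. Jagannathan and Ma (2003) found that prohibiting short
sales helps, and Fan, Zhang and Yu (2008) explained why. Their Theorem 1
concerns allocation vectors whose $L_1$ norm, the gross exposure, is at most
$c$. If every entry of the covariance matrix is estimated to within $a_n$, then
the smallest attainable risk, the risk of the selected portfolio and its
estimated risk differ by at most $3a_nc^2$. Here and below, risk means variance.

For independent and synchronous returns, the factor $c^2$ is known to be
wasteful. The problem is then one of persistence in $L_1$-constrained
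regression. Under light tails, $c$ may grow like $\sqrt n$, up to logarithms,
with the sample size $n$. See Greenshtein and Ritov (2004), Srebro, Sridharan
and Tewari (2010), Bartlett, Mendelson and Neeman (2012), and Lecu\'e and
Mendelson (2017). These results rely on observing the return of every
portfolio.

With high-frequency data, portfolio returns are not observed. Assets trade at
different times, and their prices contain microstructure noise. Fan, Zhang and
Yu singled out this application of their theorem, because it permits each
covariance to be estimated separately. Fan, Li and Yu (2012) carried it out,
with the constant $3$ lowered to $2$ and with $a_n$ of order
$n^{-1/6}\sqrt{\log p}$ for $p$ assets. The optimal elementwise order
$n^{-1/4}\sqrt{\log p}$ was reached by Tao, Wang and Zhou (2013); see also Kim
and Wang (2016) and Fan and Kim (2018). Other results treat a portfolio fixed
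in advance (Fan, Liao and Shi, 2015) or a sparse precision matrix (Cai, Hu, Li
and Zheng, 2020). For an optimized portfolio and an unstructured covariance
matrix, the best guarantee known to us for noisy prices is still
$c^2n^{-1/4}\sqrt{\log p}$.

We improve this guarantee and determine the minimax rate. When the oracle risk
is of order one, the rate is $a_nc^{3/2}$. Thus, with noise of a fixed size,
the gross exposure may be as large as $o(n^{1/6}/(\log p)^{1/3})$, in place of
$o(n^{1/8}/(\log p)^{1/4})$, and no method allows more. A small oracle risk
gives a further gain, which applies to no-short-sale portfolios too. These
statements are exact up to constants when no portfolio concentrates its
variance in a short part of the period. For arbitrary bounded volatility, our
upper bound contains a logarithmic factor that we have not shown to be
necessary.

The method is to smooth the prices more heavily than would be optimal for any
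single entry of the covariance matrix. Hedging cancels movements of the
efficient prices but need not cancel the noise, so a hedged portfolio can have
a much lower signal-to-noise ratio than its components. For one asset, it is
well known that the bandwidth should depend on this ratio (Barndorff-Nielsen,
Hansen, Lunde and Shephard, 2008), and we use their flat-top realized kernel.
The main work is to control it over all portfolios at once. With leverage
effects, even the oracle portfolio depends on the whole price path and cannot
be treated as fixed. We use Maurey's sampling argument (Pisier, 1981) with a
different sample size for each level of volatility. The idea of splitting by
levels comes from the work of Bourgain (2014) and Haviv and Regev (2017) on
restricted isometries. We adapt it to stochastic integrals.

\section{Portfolio optimization with high-frequency prices}

Let the vector of $p\ge3$ efficient log-prices follow
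\begin{equation}
 d\bX_t=\bmu_t\,dt+\bsigma_t\,d\mathbf W_t,\qquad
 \bSigma_t=\bsigma_t\bsigma_t^T,\qquad \bSigma=\int_0^1\bSigma_t\,dt .
 \label{model}
\end{equation}
Units are chosen so that the drift and the spot variance of each asset are
bounded by one. The risk of an allocation vector is $R(\bw)=\bw^T\bSigma\bw$.
Asset $j$ trades at some time $T_{ij}\in[(i-1)/n,i/n]$, and we observe
\begin{equation}
 Y_{ij}=X_{T_{ij},j}+\varepsilon_{ij},\qquad i\le n,\quad j\le p .
 \label{obs}
\end{equation}
The noise has sub-Gaussian scale $\eta\ge0$. We also fix $\kappa\in[1,\infty]$
such that $\bSigma_t\preceq\kappa\bSigma$ for all $t$. The choice
$\kappa=\infty$ is allowed and imposes no restriction. Conditions 1--3 in
Appendix A state these assumptions precisely. For any
$x\ge\log\max(p,\log n)$, put
\begin{equation}
 \tau=\frac{\eta}{\sqrt n}+\frac1n,\qquad a_n=\sqrt{\tau x}. \label{an}
\end{equation}
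With $x=\log p$, this is the usual optimal order of the largest elementwise
error: $n^{-1/4}\sqrt{\log p}$ for fixed $\eta>0$, and $n^{-1/2}\sqrt{\log p}$
for $\eta=0$. We write $\|\cdot\|_\infty$ for the largest absolute entry of a
matrix, and $C$ for universal constants that may change from line to line.

\subsection{Gross exposure and elementwise errors}

For $c\ge1$, the admissible portfolios form the set
\[
 \cW_c=\{\bw:\ \bw^T\bone=1,\ \|\bw\|_1\le c\}.
\]
Our upper bounds hold for any nonempty compact set
$\cW\subset\{\|\bw\|_1\le c\}$, so sector constraints may be added. Let
$\bw_{opt}$ minimize $R$ over $\cW$, and let $r=R(\bw_{opt})$ be the oracle
risk. Always $r\le c^2$. For $\cW=\cW_c$ we have $r\le1$, since one can hold a
single asset.

Elementwise accuracy alone cannot give a better order than that of Fan, Zhang
and Yu. To see this, let $5ac^2\le1$ and take two assets with returns
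$\sqrt a\{cZ_1\pm(Z_1+\omega Z_2)\}$, where $Z_1,Z_2$ are independent standard
normal and $\omega\in\{0,1\}$. The two covariance matrices differ by $a$ in
each entry. If $\beta\in[-c,c]$ is the difference of the two weights, the
excess risks are $a(\beta+c)^2$ and $2a(\beta+c/2)^2$, respectively. One of
them is at least $ac^2/16$. An improvement must therefore use more about the
estimator than its largest elementwise error.

\subsection{Covariance estimation and bandwidth selection}

Let $\psi$ be the Parzen kernel. It equals $1-6u^2+6|u|^3$ for $|u|\le1/2$ and
$2(1-|u|)_+^3$ otherwise. For an integer $K\ge2$, let $h=K/n$ and define a taper
and flat-top weights by
\[
 \phi(t)=\min\Big\{1,\Big(\frac th-1\Big)_+,\Big(\frac{1-t}h-1\Big)_+\Big\},
 \qquad
 g_{ii'}=\phi\Big(\frac in\Big)\phi\Big(\frac{i'}n\Big)
 \frac{\psi(\max\{|i-i'|,1\}/K)}{\psi(1/K)} .
\]
With $\bY_i=(Y_{i1},\dots,Y_{ip})^T$, the realized kernel is
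\begin{equation}
 \tilde\bSigma(K)=\sum_{i,i'=1}^{n-1}g_{ii'}
 (\bY_{i+1}-\bY_i)(\bY_{i'+1}-\bY_{i'})^T. \label{rk}
\end{equation}

We use a sequence of bandwidths. The $l$th is suited to portfolios with
$R(\bw)/\|\bw\|_1^2$ near $\rho_l=4^{-l}$. For $l=0,1,\dots$, set
\begin{equation}
 J_l=1+\min\{l,\lceil\log_4\kappa\rceil\},\qquad
 K_l=\Big\lceil\frac{2^{l+1}n\tau}{J_l}\Big\rceil,\qquad
 \delta_l=a_nJ_l^{1/2}\rho_l^{-3/4}. \label{ladder}
\end{equation}
Let $\delta_*\in(0,1/5]$ be a sufficiently small universal constant. Assume
$a_n\le\delta_*$, and let $m$ be the largest $l$ with $\delta_l\le\delta_*$.
For $l\le m$, let $\hat\bSigma_l$ be a positive semidefinite matrix closest to
$\tilde\bSigma(K_l)$ in $\|\cdot\|_\infty$. This is the projection used by Datta
and Zou (2017). Put $R_{n,l}(\bw)=\bw^T\hat\bSigma_l\bw$ and
\begin{equation}
 \hat l=\min\Big\{l\le m:\ \min_{\bw\in\cW}R_{n,l}(\bw)\ge\rho_lc^2\Big\},
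 \label{stop}
\end{equation}
with $\hat l=m$ if there is no such $l$. The empirical risk is
$R_n=R_{n,\hat l}$, and the selected portfolio $\hat\bw_{opt}$ is any minimizer
of $R_n$ over $\cW$. The procedure does not require knowledge of $r$.

\subsection{Risk approximations}

The following theorem is our main result.

\begin{theorem}\label{th1}
Suppose that Conditions 1--3 hold and $a_n\le\delta_*$. With probability at
least $1-e^{-x}$, simultaneously for all $c$ and $\cW$, each of
\[
 |R(\hat\bw_{opt})-R(\bw_{opt})|,\qquad
 |R(\hat\bw_{opt})-R_n(\hat\bw_{opt})|,\qquad
 |R(\bw_{opt})-R_n(\hat\bw_{opt})|
\]
is at most
\begin{equation}
 C\big(b_nc^{3/2}r^{1/4}+b_n^{4/3}c^2\big), \label{main}
\end{equation}
where $b_n=a_n\sqrt L$ and $L=1+\log\min\{\kappa,\ c^2/r,\ 1/a_n\}$.
\end{theorem}

Even when $\kappa=\infty$, the bound (\ref{main}) is at most $Ca_nc^2$. Indeed,
its ratio to $a_nc^2$ is at most a constant times
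\[
 (r/c^2)^{1/4}\{1+\log(c^2/r)\}^{1/2}+a_n^{1/3}\{1+\log(1/a_n)\}^{2/3}.
\]
This is bounded, and it tends to zero whenever $a_n\to0$ and $r/c^2\to0$. So
the improvement is strict if the exposure grows over $\cW_c$, or if the oracle
risk tends to zero.

If $\kappa$ is bounded, then $b_n$ is of the order of $a_n$. Constant
volatility has $\kappa=1$. Another example is a factor model with constant
loadings and uncorrelated factors and residuals, in which each factor or
residual spot variance is at most $\kappa$ times its own average. The matrix
$\bSigma$ may be singular. For no-short-sale portfolios and bounded $\kappa$,
the theorem makes the three risks asymptotically equivalent when
$r\gg a_n^{4/3}$. The elementwise bound requires $r\gg a_n$.

One may also take $\cW$ to be a single portfolio, chosen from the data in any
way. The theorem then gives a risk assessment for that portfolio. All these
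statements follow from a uniform bound on relative errors.

\begin{theorem}\label{th2}
Under the assumptions of Theorem \ref{th1}, there is a universal constant $C_0$,
with $C_0\delta_*\le1/2$, such that with probability at least $1-e^{-x}$,
\begin{equation}
 |R_{n,l}(\bw)-R(\bw)|\le C_0\delta_l\max\{R(\bw),\ \rho_l\|\bw\|_1^2\}
 \quad\text{for all $\bw\in\mathbb R^p$ and $l\le m$.} \label{unif}
\end{equation}
\end{theorem}

For $l=0$, the right-hand side is $C_0a_n\|\bw\|_1^2$. This is the inequality
on which the theorem of Fan, Zhang and Yu rests. The gain comes from the larger
bandwidths.

A heuristic calculation explains the exponents. Suppose that one portfolio has
constant variance $r$ and noise of scale $c\eta$. Its variance can be estimated
with standard error of order $(c\eta)^{1/2}r^{3/4}n^{-1/4}$ (Gloter and Jacod,
2001). The portfolios with exposure $c$ and risk of order $r$ behave like a
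family of effective dimension $c^2(\log p)/r$. Multiplying the standard error by
the square root of this dimension gives $a_nc^{3/2}r^{1/4}$.

\section{Limits of portfolio selection and risk assessment}

\subsection{Lower bounds}

We now show that no method does better, even in a simple Gaussian submodel. Let
$\mathcal P(c,r_0)$ consist of the models (\ref{model})--(\ref{obs}) with the
following properties. The drift is zero, and $\bSigma_t=\bSigma$ is nonrandom
with diagonal entries at most one. The noise variables are independent
$N(0,\eta^2)$ and independent of $\bX$. The first asset trades at the times
$(i-1/2)/n$ and all others at $i/n$. The oracle risk over $\cW_c$ is at most
$r_0$. These models satisfy Conditions 1--3 with $\kappa=1$.

\begin{theorem}\label{th3}
There are universal constants $C$ and $p_0$ for which the following holds. Let
$p\ge p_0$, $\eta\ge0$, $c\ge1$ and $0<r_0\le1$. Suppose that
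$a_n=\sqrt{\tau\log p}$ satisfies $p^{-1/2}\le a_n\le1$. Then every portfolio
$\hat\bw\in\cW_c$ computed from the data satisfies
\begin{equation}
 \sup_{\mathcal P(c,r_0)}P\Big\{R(\hat\bw)-R(\bw_{opt})\ge
 C^{-1}\min\big(1,\ a_nc^{3/2}r_0^{1/4}+a_n^{4/3}c^2\big)\Big\}\ge\frac12 .
 \label{low1}
\end{equation}
If in addition $a_n\ge p^{-1/4}$, then every estimator $\hat r$ satisfies
\begin{equation}
 \sup_{\mathcal P(c,r_0)}P\Big\{|\hat r-R(\bw_{opt})|\ge
 C^{-1}\min\big(r_0,\ a_nc^{3/2}r_0^{1/4}\big)\Big\}\ge\frac14 .
 \label{low2}
\end{equation}
When $\eta^2\ge1/n$, both conclusions also hold if all assets trade at the
times $i/n$.
\end{theorem}

For $p\ge\log n$ and bounded $\kappa$, both lower bounds are attained up to
constants. This follows from Theorem \ref{th1} and two trivial rules: holding
one asset has excess risk at most one, and $\hat r=0$ has error at most $r_0$.
The condition $a_n\ge p^{-1/2}$ says that the portfolio is vast. For large $p$,
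it holds when $p\ge\sqrt n$ if $\eta>0$ is fixed, and when $p\ge n$ if $\eta=0$.

\subsection{The admissible range of gross exposure}

Take $r_0=1$ and bounded $\kappa$, with $p\to\infty$ in the range just
described. The excess risk can be made to tend to zero in probability,
uniformly over the model, if and only if $a_nc^{3/2}\to0$. Table \ref{tab}
compares this with the earlier sufficient condition $a_nc^2\to0$.

\begin{table}[h]
\centering
\caption{\bf Gross exposures for which the excess risk vanishes}\label{tab}
\medskip
\begin{tabular}{lcc}\hline
 Prices & Elementwise bound & Necessary and sufficient\\ \hline
 Noisy, $\eta>0$ fixed & $c\ll n^{1/8}/(\log p)^{1/4}$ & $c\ll n^{1/6}/(\log p)^{1/3}$\\
 Non-synchronous, $\eta=0$ & $c\ll(n/\log p)^{1/4}$ & $c\ll(n/\log p)^{1/3}$\\ \hline
\end{tabular}
\end{table}

In the second row, the lower bound needs only one asset to trade out of step
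with the others. Hence the results for synchronous returns, which allow $c$ of
nearly the order $\sqrt n$, cannot extend to non-synchronous trading, even
without noise.

\section{Conclusion}

For non-synchronous or noisy prices, the minimax cost of gross exposure grows
like $c^{3/2}$, and it falls with the oracle risk. The rate is attained by
matching the bandwidth to the ratio of portfolio risk to squared exposure.

We do not know whether the factor $\sqrt L$ is needed when $\kappa=\infty$. The
procedure requires upper bounds on the noise level and on the drifts and spot
variances, and we have not optimized its constants or studied it numerically.
The results concern continuous prices and the integrated covariance over the
observation period. Forecasting a later period adds an error that depends on
the volatility dynamics.

\section*{Appendix A: Conditions and Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
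\setcounter{equation}{0}

The filtration $(\cF_t)$ satisfies the usual conditions, and $\mathbf W$ is an
$(\cF_t)$-Brownian motion. We set $\cF_t=\cF_0$ for $t<0$ and extend $\bX$ to be
constant before time $0$ and after time $1$. Let
$\bM_t=\int_0^t\bsigma_s\,d\mathbf W_s$.

\medskip\noindent{\bf Condition 1.} The processes $\bmu_t$ and $\bsigma_t$ are
predictable, with $|\mu_{tj}|\le1$ and $(\bSigma_t)_{jj}\le1$ for all $t$ and $j$.

\medskip\noindent{\bf Condition 2.} Each $T_{ij}$ is a stopping time with values
in $[(i-1)/n,i/n]$. The noise $\varepsilon_{ij}$ is $\cF_{i/n}$-measurable, and
$E(e^{\lambda\varepsilon_{ij}}\mid\cF_{(i-1)/n})\le e^{\lambda^2\eta^2/2}$ for
all real $\lambda$. It may be dependent across assets and dependent on the
returns.

\medskip\noindent{\bf Condition 3.} Either $\kappa=\infty$, or almost surely
$\bSigma_t\preceq\kappa\bSigma$ for all $t\in[0,1]$.

\bigskip\noindent{\em Proof of Theorem \ref{th1}.} We work on the event
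(\ref{unif}), whose probability is established below. Put $B_l=\rho_lc^2$. For
$\bw\in\cW$,
\begin{equation}
 |R_{n,l}(\bw)-R(\bw)|\le C_0\delta_l\max\{R(\bw),B_l\},\qquad
 R(\bw)\le\max\{2R_{n,l}(\bw),B_l\}. \label{A1}
\end{equation}
The second inequality follows from the first because $C_0\delta_l\le1/2$.

Let $l=\hat l$. If $l=0$, then $r\le B_l$. If $l\ge1$, some $\bw\in\cW$ has
$R_{n,l-1}(\bw)<B_{l-1}$, so $r\le2B_{l-1}$. In both cases $r\le8B_l$. It follows
that
\[
 R_n(\hat\bw_{opt})\le R_n(\bw_{opt})\le12B_l,\qquad R(\hat\bw_{opt})\le24B_l .
\]
Thus $|R_n-R|$ is at most $8C_0\delta_lB_l$ at $\bw_{opt}$ and at most
$24C_0\delta_lB_l$ at $\hat\bw_{opt}$. Since these vectors minimize $R$ and
$R_n$, respectively, all three differences in the theorem are at most
\begin{equation}
 32C_0\delta_lB_l=32C_0\,a_nJ_l^{1/2}\rho_l^{1/4}c^2. \label{A2}
\end{equation}
We have $4^l\le8c^2/r$, and $\delta_l\le1$ gives $4^l\le a_n^{-4/3}$. Hence
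$J_l\le CL$.

If $l<m$, then $B_l\le R_n(\bw_{opt})\le r+\frac12\max(r,B_l)$. So
$\rho_l\le2r/c^2$, and (\ref{A2}) is at most $Cb_nc^{3/2}r^{1/4}$. If $l=m$, then
$\delta_*<\delta_{m+1}\le4\delta_m$. So $\rho_l\le Cb_n^{4/3}$, and (\ref{A2}) is
at most $Cb_n^{4/3}c^2$. \qed

\bigskip

The proof of Theorem \ref{th2} uses three lemmas. Fix $l\le m$, drop the
subscript from $K_l,J_l,\rho_l,\delta_l$, and put $h=K/n$. Since $n\tau\ge1$ and
$J\le l+1\le2^l$, the bandwidth $h$ lies between $2\tau2^l/J$ and $3\tau2^l/J$.
Therefore
\begin{equation}
 K\ge2,\quad h\ge\tau,\quad J\sqrt{hx/\rho}\le\sqrt3\,\delta,\quad
 \tau\sqrt{x/h}\le\delta\rho,\quad h\le hx\le3\delta^2\rho\le\rho/8 .
 \label{basic}
\end{equation}
Also $2^{3m/2}\le1/a_n\le\sqrt n$, so $m\le\log n$.

We say that a bound containing $C$ holds {\em with high probability} if, for
every $A\ge1$, it holds with probability at least $1-e^{-Ax}$ for some $C$
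depending only on $A$. Since $x\ge1$ and $\max(p,\log n)\le e^x$, this property
survives intersections of $O(p^2\log n)$ events. The constants in the lemmas do
not depend on $\delta_*$.

For a continuous local martingale $N$ starting at zero and nonrandom
$\gamma,u>0$, the exponential supermartingale gives
\begin{equation}
 P\{|N_1|>\gamma\langle N\rangle_1/2+u/\gamma\}\le2e^{-u}. \label{exp}
\end{equation}
The same holds for $\sum_iz_i\xi_i^0$, with $\sum_iz_i^2$ in place of
$\langle N\rangle_1$, if $z_i$ is predictable and $\xi_i^0$ is adapted with
conditional moment generating function at most $e^{\lambda^2/2}$.

\begin{lemma}\label{le1}
Let $z_t$ be progressively measurable, with $E(e^{z_t^2}\mid\cF_{t-3h})\le2$ for
$t\in[0,1]$. For $\lambda\ge0$ and $u>0$, with probability at least $1-e^{-u}$,
\[
 \int_0^1(z_t^2-\lambda)_+\,dt\le4e^{-\lambda}+4hu .
\]
\end{lemma}

\noindent{\em Proof of Lemma \ref{le1}.} Set $z_t=0$ for $t>1$, and let
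$\zeta_k=h^{-1}\int_{(k-1)h}^{kh}(z_t^2-\lambda)_+dt$ for
$1\le k\le\lceil1/h\rceil\le2/h$. By Jensen's inequality and
$e^{(z^2-\lambda)_+}\le1+e^{-\lambda}e^{z^2}$,
\[
 E(e^{\zeta_k}\mid\cF_{(k-4)h})\le\exp(2e^{-\lambda}).
\]
Iterate this within each residue class of $k$ modulo $4$, and combine the
classes by H\"older's inequality. The result is
$E\exp(\frac14\sum_k\zeta_k)\le\exp(e^{-\lambda}/h)$. Markov's inequality
completes the proof. \qed

\medskip

In particular, the lemma applies to
\begin{equation}
 z_t=\frac1{C\sqrt h}\int_{t-h}^tF(s,t)\,dX_{sj},\qquad
 F\text{ nonrandom},\quad |F|\le1 . \label{local}
\end{equation}
Indeed, given $\cF_{t-3h}$, the integral is the sum of a sub-Gaussian variable
with variance proxy $h$ and a term bounded by $h$.

For a bounded symmetric kernel $F$, write
\begin{equation}
 \bS[F]=\int_0^1F(t,t)\bSigma_t\,dt+\int_0^1(\by_t\,d\bX_t^T+d\bX_t\,\by_t^T),
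 \qquad \by_t=\int_0^tF(s,t)\,d\bX_s . \label{SF}
\end{equation}
Let $G(s,t)=\phi(s)\phi(t)\psi((t-s)/h)$. The Parzen kernel is the convolution
of $\chi(u)=\sqrt3(1-2|u|)_+$ with itself. Hence $G(s,t)=\int f_u(s)f_u(t)\,du$,
where $f_u(s)=h^{-1/2}\phi(s)\chi((s-u)/h)$. By It\^o's formula and the
stochastic Fubini theorem,
\begin{equation}
 \bS[G]=\int\Big(\int f_u\,d\bX\Big)\Big(\int f_u\,d\bX\Big)^Tdu\ \succeq\ 0 .
 \label{psd}
\end{equation}
The next lemma removes the noise and the trading times from the problem.

\begin{lemma}\label{le2}
With high probability, $\|\tilde\bSigma(K)-\bS[G]\|_\infty\le C\tau\sqrt{x/h}$.
\end{lemma}

\noindent{\em Proof of Lemma \ref{le2}.} Call a sequence $(\xi_i)_{i\le n}$
{\em standard} if $\xi_i=\xi_i^0+d_i$, where both terms are
$\cF_{i/n}$-measurable, $|d_i|\le n^{-1/2}$, and
$E(e^{\lambda\xi_i^0}\mid\cF_{(i-1)/n})\le e^{\lambda^2/2}$ for all $\lambda$.
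Let $\xi,\xi'$ be standard. Let $A_{ii'}$ be nonrandom and zero for
$|i-i'|>2K$. We claim that with high probability
\begin{equation}
 \Big|\sum_{i,i'}A_{ii'}\xi_i\xi'_{i'}\Big|\le
 C\sqrt{nKx}\,\max_{i,i'}|A_{ii'}|+Cx\sum_i|A_{ii}| . \label{bil}
\end{equation}
For the diagonal terms, use $E\exp(|\xi_i\xi_i'|/C)\le2$ together with Jensen's
and Markov's inequalities. For the terms with $i'<i$, normalize
$\max|A_{ii'}|=1$ and put $z_i=\sum_{i'<i}A_{ii'}\xi'_{i'}$. Given
$\cF_{(i-2K-1)/n}$, this is the sum of a sub-Gaussian variable with variance
proxy $2K$ and a term bounded by $2K/\sqrt n\le2\sqrt K$. Lemma \ref{le1},
applied to $z_{\lceil nt\rceil}/(C\sqrt K)$ with $\lambda=0$, gives
$\sum z_i^2\le CnK$ with high probability. Then
$|\sum z_i\xi_i^0|\le C\sqrt{nKx}$ by (\ref{exp}), and
$|\sum z_id_i|\le C\sqrt{nK}$ by the Cauchy--Schwarz inequality. The terms with
$i'>i$ are treated symmetrically. This proves (\ref{bil}).

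Put $\bDelta_i=\bX_{i/n}-\bX_{(i-1)/n}$, $\be_i=\bY_i-\bX_{(i-1)/n}$ and
$\nu=\eta+n^{-1/2}=\tau\sqrt n$. Each coordinate of $\sqrt n\,\bDelta_i$ is
standard. So is each coordinate of $\be_i/\nu$. Indeed,
$M_{T_{ij},j}-M_{(i-1)/n,j}$ is conditionally sub-Gaussian with scale $n^{-1/2}$
by optional stopping, and sub-Gaussian scales add by H\"older's inequality. The
drift contributes at most $1/(n\nu)\le n^{-1/2}$.

We have $\bY_{i+1}-\bY_i=\bDelta_i+\be_{i+1}-\be_i$. The taper vanishes near
both ends, so summation by parts gives
\begin{equation}
 \tilde\bSigma(K)=\sum g_{ii'}\bDelta_i\bDelta_{i'}^T
 +\sum g^{(1)}_{ii'}(\be_i\bDelta_{i'}^T+\bDelta_{i'}\be_i^T)
 +\sum g^{(2)}_{ii'}\be_i\be_{i'}^T, \label{parts}
\end{equation}
where $g^{(1)}_{ii'}=g_{i-1,i'}-g_{ii'}$ and
$g^{(2)}_{ii'}=g^{(1)}_{i,i'-1}-g^{(1)}_{ii'}$. Since
$\psi(1/K)\ge\max(1/4,\,1-6/K^2)$, we have $|g_{ii'}-G(i/n,i'/n)|\le C/K^2$.
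The function $\psi$ has a bounded second derivative, and $\phi$ is
$h^{-1}$-Lipschitz. Each factor $\phi$ is differenced at most once, so
\[
 |g^{(1)}_{ii'}|\le C/K,\qquad |g^{(2)}_{ii'}|\le C/K^2 .
\]
With $\phi_i=\phi(i/n)$, the flat top gives
$g^{(1)}_{ii}=\phi_i(\phi_{i-1}-\phi_i)$ and
$g^{(2)}_{ii}=(\phi_i-\phi_{i-1})^2$. Hence $\sum_i|g^{(1)}_{ii}|\le2$ and
$\sum_i|g^{(2)}_{ii}|\le2/K$. By (\ref{bil}), with high probability every entry
of the last two sums in (\ref{parts}) is bounded by
\[
 C\Big(\frac{\nu}{\sqrt n}+\frac{\nu^2}K\Big)\big(\sqrt{x/h}+x\big)
 \le C\tau\sqrt{x/h}.
\]
Here we used $\nu^2/K=\tau^2/h\le\tau$ and $hx\le1$.

By It\^o's formula, the first sum in (\ref{parts}) is $\bS[G_n]$, where
$G_n(s,t)=g_{\lceil ns\rceil\lceil nt\rceil}$. The kernel $G_n-G$ is bounded by
$C/K$ and vanishes for $|t-s|>h$. Moreover,
$\int|G_n(t,t)-G(t,t)|\,dt\le2/n$, since $\phi^2$ has total variation $2$. Let
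$z_t=\int_0^t(G_n-G)(s,t)\,dX_{sj}$. By Lemma \ref{le1} and (\ref{local}),
$\int z_t^2dt\le Ch/K^2$ with high probability. Using (\ref{exp}) for the
martingale part and the Cauchy--Schwarz inequality for the drift, we get
\[
 \Big|\int_0^1z_t\,dX_{tj'}\Big|\le C\sqrt{hx}/K=Cn^{-1}\sqrt{x/h}.
\]
Since $1/n\le\tau$, it follows that $\|\bS[G_n-G]\|_\infty\le C\tau\sqrt{x/h}$.
\qed

\medskip

The third lemma is the main step. Let $v_t(\bw)=(\bw^T\bSigma_t\bw)^{1/2}$, and
define the random set
\[
 \mathcal B=\{\bw:\ \|\bw\|_1\le1,\ R(\bw)\le\rho\}.
\]
By Conditions 1 and 3,
\begin{equation}
 v_t(\bw)^2\le\min(1,\kappa\rho)\le4^{J-1}\rho\qquad(\bw\in\mathcal B).
 \label{spot}
\end{equation}

\begin{lemma}\label{le3}
Let $\by_t=h^{-1}\int_{t-h}^tf(s,t)(\bX_t-\bX_s)\,ds$, where $f$ is nonrandom
and measurable with $|f|\le3$. With high probability, for all
$\bw\in\mathcal B$,
\[
 \Big|\bw^T\Big(\int_0^1\by_t\,d\bX_t^T\Big)\bw\Big|\le
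 CJ\sqrt{hx/\rho}\,\Big\{\rho+\frac1h\int_0^1(\bw^T\by_t)^2dt\Big\}.
\]
\end{lemma}

\noindent{\em Proof of Lemma \ref{le3}.} The drift contributes at most
$\{\int(\bw^T\by_t)^2dt\}^{1/2}$. This is at most $\sqrt{h/\rho}$ times the
expression in braces. We may therefore replace $d\bX$ by $d\bM$. For
$q=1,\dots,J$, put
\[
 \alpha_q=2^{J-q}\sqrt\rho\le1,\qquad k_q=128J/\alpha_q^2 .
\]
The $k_q$ are integers, and $k_{q+1}=4k_q$.

{\em Step 1: single assets.} Each $y_{tj}$ is the integral over $[t-h,t]$,
against $dX_{sj}$, of a nonrandom function bounded by $3$. Lemma \ref{le1} with
$\lambda=2J$ shows that, with high probability, for all $j$,
\[
 \int_0^1(y_{tj}^2-CJh)_+\,dt\le Ch(e^{-2J}+hx).
\]
For $\bw\in\mathcal B$, the function $v_t(\bw)^2+\rho$ has integral at most
$2\rho$ and is bounded by $2\alpha_1^2$. Also $\alpha_1^2e^{-2J}\le\rho$ and
$\alpha_1^2hx\le\rho$. Hence, for all $j$ and all $\bw\in\mathcal B$,
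\begin{equation}
 \int_0^1\{v_t(\bw)^2+\rho\}\,y_{tj}^2\,dt
 \le CJh\rho+C\alpha_1^2h(e^{-2J}+hx)\le CJh\rho . \label{single}
\end{equation}

{\em Step 2: a finite family of martingales.} Let $\mathcal N_q$ be the set of
averages of $k_q$ vectors, each of which is zero or a signed coordinate vector.
Then $|\mathcal N_q|\le(3p)^{k_q}\le e^{2k_qx}$. Given $\bb_q\in\mathcal N_q$ for
$q<J$, define the predictable process
\[
 Q_t=\min\{q<J:\ v_t(\bb_q)>\alpha_q\},
\]
with $Q_t=J$ if the set is empty. For $\bu_q,\bu_q'\in\mathcal N_q$, let
\[
 N_q=\bu_q^T\Big(\int_0^1 1\{Q_t=q\}\,\by_t\,d\bM_t^T\Big)\bu'_q,\qquad
 \langle N_q\rangle=\int_0^1 1\{Q_t=q\}(\bu_q^T\by_t)^2v_t(\bu_q')^2\,dt .
\]
The indicator does not depend on $\bb_{q'}$ for $q'>q$. Since
$k_1+\dots+k_q+2k_q\le4k_q$, there are at most $e^{8k_qx}$ such variables at
level $q$. Set $\gamma=\sqrt{x/(h\rho)}$, and apply (\ref{exp}) with parameter
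$\gamma k_q$ and $u=Ck_qx$. By a union bound, with high probability,
\begin{equation}
 |N_q|\le\gamma k_q\langle N_q\rangle/2+Cx/\gamma \label{net}
\end{equation}
for every $q$ and every choice of the vectors.

{\em Step 3: sampling.} Fix a sample point at which (\ref{single}) and
(\ref{net}) hold, and fix $\bw\in\mathcal B$. We introduce auxiliary randomness,
with probability $P^*$ and expectation $E^*$. Consider the random vector that
equals $\mathrm{sign}(w_j)$ times the $j$th coordinate vector with probability
$|w_j|$, and zero with the remaining probability. Its mean is $\bw$. Let each of
$\bb_q,\bu_q,\bu_q'$ be an average of $k_q$ copies, all copies being
independent.

Outside one null set, the matrices defining $N_1,\dots,N_J$ add up to
$\int\by_t\,d\bM_t^T$ for each of the finitely many choices of $(\bb_q)$. Thus
\begin{equation}
 \bw^T\Big(\int_0^1\by_t\,d\bM_t^T\Big)\bw=E^*\sum_{q=1}^JN_q . \label{mean}
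\end{equation}

Fix $t$ and write $v=v_t(\bw)$. The map $v_t(\cdot)$ is a Euclidean seminorm
that is at most one on the coordinate vectors. Hence
$E^*v_t(\bb_q-\bw)\le k_q^{-1/2}\le\alpha_q/4$. Changing one copy changes
$v_t(\bb_q-\bw)$ by at most $2/k_q$. The bounded differences inequality gives
\[
 P^*\{v_t(\bb_q-\bw)>\alpha_q/2\}\le\exp(-k_q\alpha_q^2/32)=e^{-4J}.
\]
So, with $P^*$-probability at least $1-Je^{-4J}\ge1-4^{-J}$, we have
$|v_t(\bb_q)-v|\le\alpha_q/2$ for all $q<J$. On this event,
\[
 v\le3\alpha_{Q_t}\qquad\text{and}\qquad\alpha_{Q_t}^2\le4v^2+\rho .
\]
The first inequality follows from (\ref{spot}) if $Q_t=1$, and from
$v_t(\bb_{Q_t-1})\le\alpha_{Q_t-1}$ otherwise. The second follows from
$v>\alpha_{Q_t}/2$ if $Q_t<J$, and from $\alpha_J^2=\rho$ otherwise. Off this
event, we still have $v^2/\alpha_{Q_t}^2\le4^{J-1}$ and
$\alpha_{Q_t}^2\le4^{J-1}\rho$. Consequently,
\begin{equation}
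 v^2E^*k_{Q_t}\le CJ,\qquad E^*(1/k_{Q_t})\le v^2+\rho . \label{levels}
\end{equation}

{\em Step 4: the averaged quadratic variation.} Put
$\bar y_t^2=\sum_j|w_j|y_{tj}^2$. Then
\[
 E^*(\bu_q^T\by_t)^2\le(\bw^T\by_t)^2+\bar y_t^2/k_q,\qquad
 E^*v_t(\bu_q')^2\le v_t(\bw)^2+1/k_q .
\]
By independence, (\ref{levels}) and (\ref{single}),
\begin{align*}
 E^*\sum_qk_q\langle N_q\rangle
 &\le\int_0^1E^*\Big[(\bw^T\by_t)^2\{k_{Q_t}v_t(\bw)^2+1\}
       +\bar y_t^2\{v_t(\bw)^2+1/k_{Q_t}\}\Big]dt\\
 &\le CJ\Big\{\int_0^1(\bw^T\by_t)^2dt+h\rho\Big\}.
\end{align*}
Insert this bound and (\ref{net}) into (\ref{mean}). Since
$\gamma h=\sqrt{hx/\rho}$ and $x/\gamma=\rho\sqrt{hx/\rho}$, the lemma follows.
\qed

\bigskip\noindent{\em Proof of Theorem \ref{th2}.} Define the finite quantity
\[
 V(\bw)=\frac2{h^2}\iint_{0<t-s<h}\{\bw^T(\bX_t-\bX_s)\}^2\,ds\,dt,
\]
where $s$ and $t$ range over the real line. By the Cauchy--Schwarz inequality,
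every process in Lemma \ref{le3} satisfies
$h^{-1}\int(\bw^T\by_t)^2dt\le5V(\bw)$. It\^o's formula and the stochastic
Fubini theorem give
\[
 V(\bw)=R(\bw)+2\bw^T\Big(\int_0^1\by_t\,d\bX_t^T\Big)\bw,
\]
where $\by_t$ corresponds to $f(s,t)=2\{1-(t-s)/h\}$. By Lemma \ref{le3} and
(\ref{basic}), with high probability
\[
 V(\bw)\le\rho+C\delta\{\rho+V(\bw)\}\qquad(\bw\in\mathcal B).
\]
If $C\delta_*\le1/2$, it follows that $V\le3\rho$ on $\mathcal B$.

Since $G(s,t)=0$ for $s\le t-h$, integration by parts gives
\[
 \int_0^tG(s,t)\,d\bX_s=\int_{t-h}^t\partial_sG(s,t)(\bX_t-\bX_s)\,ds .
\]
Here $h|\partial_sG|\le1+\sup|\psi'|=3$, so Lemma \ref{le3} applies again. Also,
$G(t,t)=\phi(t)^2$ equals one on $[2h,1-2h]$. From (\ref{SF}) and (\ref{basic}),
\[
 |\bw^T(\bS[G]-\bSigma)\bw|\le4h+C\delta\rho\le C\delta\rho
 \qquad(\bw\in\mathcal B).
\]
By (\ref{psd}), the definition of $\hat\bSigma_l$, and Lemma \ref{le2},
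\[
 \|\hat\bSigma_l-\bS[G]\|_\infty\le2\|\tilde\bSigma(K)-\bS[G]\|_\infty
 \le C\delta\rho .
\]
Thus $|R_{n,l}-R|\le C_0\delta\rho$ on $\mathcal B$. Any nonzero $\bw$ lies in
$\mathcal B$ after division by $\max\{\sqrt{R(\bw)/\rho},\|\bw\|_1\}$, which
gives (\ref{unif}) at level $l$.

Finally, choose the universal exponent $A$ so that the total failure
probability over $l\le m$ is at most $e^{-x}$. This fixes $C$ and $C_0$. Then
choose $\delta_*\le1/5$ so that $C\delta_*$ and $C_0\delta_*$ are at most $1/2$.
\qed

\bigskip\noindent{\em Proof of Theorem \ref{th3}.} We construct a market in
which the best portfolio holds a large position in a weak signal, and the assets
that hedge this signal are unknown. The diagonalization in Step 3 is as in
Gloter and Jacod (2001) and Tao, Wang and Zhou (2013). The second-moment
argument is standard in sparse regression; see Ingster, Tsybakov and Verzelen
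(2010).

{\em Step 1: parameters.} Put $\alpha=a_n/256$. For a number
$0<\sigma^2\le1/36$, to be chosen later, let
\[
 \varrho=\max(\sigma^2/c^2,\ \alpha^{4/3}),\qquad
 \delta=\alpha\varrho^{-3/4}\le1,\qquad
 k=\Big\lfloor\frac1{16\delta\varrho}\Big\rfloor,\qquad
 d=\Big\lfloor\frac{p-3}{2k}\Big\rfloor .
\]
Since $\alpha^{4/3}\le\delta\varrho\le1/36$, we have
$1/(32\delta\varrho)\le k\le Ca_n^{-4/3}\le Cp^{2/3}$. Thus $d\ge p^{1/4}$ if
$p_0$ is large. Note that
\begin{equation}
 \sigma^2\delta=\min(\sigma^2,\ \alpha c^{3/2}\sigma^{1/2}). \label{gap}
\end{equation}
Divide $kd$ coordinates into $k$ groups of size $d$. Let $\Theta$ consist of the
vectors with one entry $\sqrt{\delta/k}$ in each group and zeros elsewhere.
Writing $|\cdot|$ for the Euclidean norm, we have $|\theta|^2=\delta$ and
$\sigma\|\theta\|_1=\sigma\sqrt{k\delta}\le c/4$ on $\Theta$.

{\em Step 2: the market.} Let $B,D,Z',H_1,\dots,H_{kd}$ be independent standard
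Brownian motions. For $\theta\in\Theta\cup\{0\}$, put
$Z=\theta^T\bH+(1-|\theta|^2)^{1/2}Z'$. The first asset has log-price
\[
 \sigma B+D/2-(4\sigma/c)(B+Z).
\]
There are also the pair of assets $\sigma B\pm D/2$ and the $kd$ pairs
$\sigma B\pm H_j/2$. Any remaining assets equal $\sigma B$. All variances are at
most $25\sigma^2+1/4\le1$.

If $\bw^T\bone=1$, then
$\bw^T\bX=\sigma\{(1-z)B-zZ+\bb^T\bH\}+\beta D$. Here $z=4w_1/c$, and
$\bb,\beta$ are linear functions of $\bw$ that do not involve $\theta$. With
$z_\theta=1/(2-|\theta|^2)\in[1/2,1]$,
\begin{equation}
 R(\bw)=\sigma^2\Big\{\frac{1-|\theta|^2}{2-|\theta|^2}
 +(2-|\theta|^2)(z-z_\theta)^2+|\bb-z\theta|^2\Big\}+\beta^2 . \label{risk}
\end{equation}

The values $z=z_\theta$, $\bb=z_\theta\theta$ and $\beta=0$ are attainable in
$\cW_c$. To see this, take $w_1=cz_\theta/4\le c/4$. Make the two weights in the
$D$-pair differ by $-w_1$, and those in the $H_j$-pair by
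$2\sigma z_\theta\theta_j$. The absolute differences have a sum $S\le3c/4$.
Divide the remaining budget $1-w_1$ among the pairs in proportion to these
absolute differences. Since $|u|+|v|=\max(|u+v|,|u-v|)$, the gross exposure is
$w_1+\max(|1-w_1|,S)\le c$.

The oracle risk is therefore $\sigma^2(1-|\theta|^2)/(2-|\theta|^2)$. Using
$|\bb-z_\theta\theta|^2\le2|\bb-z\theta|^2+2(z-z_\theta)^2$ in (\ref{risk}), we
get
\begin{equation}
 R(\bw)-R(\bw_{opt})\ge\sigma^2|\bb-z_\theta\theta|^2/2 . \label{excess}
\end{equation}

{\em Step 3: information.} Give the statistician the paths of $B$ and $\bH$, the
values $D_{i/n}$, and the noise of all assets except the first. Their joint law
does not depend on $\theta$, and they determine the observed prices of those
assets. With $t_i=(i-1/2)/n$, the remaining data are equivalent to
\[
 U_i=(4\sigma/c)Z_{t_i}+\xi_i,\qquad
 \xi_i=-\varepsilon_{i1}-\tfrac12\{D_{t_i}-\tfrac12(D_{(i-1)/n}+D_{i/n})\}.
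\]
The $\xi_i$ are independent $N(0,\nu_0^2)$ variables, where
$\nu_0^2=\eta^2+1/(16n)\ge n\tau^2/17$. They are independent of $Z$ and of the
revealed variables. In the synchronous case with $\eta^2\ge1/n$, take instead
$t_i=i/n$ and $\xi_i=-\varepsilon_{i1}$. Then $\nu_0^2=\eta^2\ge n\tau^2/4$, and
the rest of the proof is unchanged.

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of the matrix
$(\min(t_i,t_{i'}))$. In the semidefinite order, this matrix is at most
$(\min(i,i')/n)$, whose eigenvalues are
$[4n\sin^2\{(2i-1)\pi/(4n+2)\}]^{-1}$. Hence $\lambda_i\le9n/(4i^2)$, and
\[
 s_i:=\frac{16\sigma^2\lambda_i}{c^2\nu_0^2}\le\Big(\frac{25\sigma}{c\tau i}\Big)^2,
 \qquad I:=\sum_{i=1}^n\log(1+s_i)\le\frac{80\sqrt\varrho}\tau .
\]
The last step uses $\int_0^\infty\log(1+A^2/u^2)\,du=\pi A$. It follows that
\begin{equation}
 \frac{I\delta}k\le\frac{2560\,\delta^2\varrho^{3/2}}\tau
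 =\frac{2560\,\alpha^2}{\tau}\le\frac{\log p}{16}\le\frac{\log d}4 .
 \label{info}
\end{equation}

The likelihood ratio $f_\theta=dP_\theta/dP_0$ depends only on
$(\bH_{t_i},U_i)_{i\le n}$. Rotate these variables into the eigenbasis above and
standardize them. We obtain $n$ independent Gaussian pairs, each consisting of a
standard normal vector and a standard normal scalar. The cross-covariance in the
$i$th pair is $\sqrt{\omega_i}\,\theta$, where $\omega_i=s_i/(1+s_i)<1$.

For symmetric matrices $\mathbf A,\mathbf A'$ of operator norm less than one,
the likelihood ratios of $N(0,\mathbf I+\mathbf A)$ and
$N(0,\mathbf I+\mathbf A')$ with respect to $N(0,\mathbf I)$ have inner product
$\det(\mathbf I-\mathbf A\mathbf A')^{-1/2}$. For the $i$th pair, the determinant
is $(1-\omega_i\theta^T\theta')^2$. Thus, for $\theta,\theta'\in\Theta$,
\begin{equation}
 E_0f_\theta f_{\theta'}=\prod_{i=1}^n(1-\omega_i\theta^T\theta')^{-1}
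 \le\exp(I\theta^T\theta')\le d^{N(\theta,\theta')/4}, \label{second}
\end{equation}
where $N(\theta,\theta')$ counts the groups on which the two vectors agree. The
first inequality uses the convexity of $u\mapsto-\log(1-\omega_iu)$ on $[0,1]$.
The second uses $\theta^T\theta'=\delta N(\theta,\theta')/k$ and (\ref{info}).

{\em Step 4: portfolio selection.} Let $\hat\bb$ correspond to $\hat\bw$, and let
$\hat\theta\in\Theta$ be closest to $(2-\delta)\hat\bb$. Let $\mathcal A_\theta$
be the event $\{N(\hat\theta,\theta)>k/2\}$. The average of
$P_0(\mathcal A_\theta)$ over $\Theta$ is at most $2^kd^{-k/2}$. By the
Cauchy--Schwarz inequality and (\ref{second}), the average of
$P_\theta(\mathcal A_\theta)$ is at most $(2^kd^{-k/4})^{1/2}\le1/2$ for large
$p_0$. Outside $\mathcal A_\theta$, we have $|\hat\theta-\theta|^2\ge\delta$, and
hence $|\hat\bb-z_\theta\theta|\ge\sqrt\delta/4$. By (\ref{excess}), for some
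$\theta\in\Theta$ the excess risk is at least $\sigma^2\delta/32$ with
probability at least $1/2$.

If $r_0/36\ge c^2\alpha^{4/3}$, take $\sigma^2=r_0/36$. The oracle risk is then
at most $r_0$, and
$\sigma^2\delta=\alpha c^{3/2}(r_0/36)^{1/4}\ge c^2\alpha^{4/3}$. Otherwise, take
$\sigma^2=\min(1/36,\ c^2\alpha^{4/3})$. Then $\delta=1$, the oracle risk is
zero, and $a_nc^{3/2}r_0^{1/4}\le Ca_n^{4/3}c^2$. In both cases (\ref{low1})
follows.

{\em Step 5: risk assessment.} Take $\sigma^2=r_0/36$, so that $P_0$ and all the
$P_\theta$ belong to $\mathcal P(c,r_0)$. If $a_n\ge p^{-1/4}$, then
$k\le Cp^{1/3}$ and $d\ge p^{2/3}/C$. So $kd^{-3/4}\le1/2$ for large $p_0$. Let
$\bar f$ be the average of $f_\theta$ over $\Theta$. For independent uniform
$\theta,\theta'$, the count $N(\theta,\theta')$ is binomial with parameters $k$
and $1/d$. By (\ref{second}),
\[
 E_0\bar f^{\,2}\le(1+d^{-3/4})^k\le e^{1/2}.
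\]
The total variation distance between $P_0$ and the mixture is therefore at most
$1/2$. The oracle risks under $P_0$ and under any $P_\theta$, $\theta\in\Theta$,
differ by $\sigma^2\delta/\{2(2-\delta)\}\ge\sigma^2\delta/4$. Hence any estimator
errs by at least $\sigma^2\delta/8$, with probability at least $1/4$, under one
of these laws. Now (\ref{gap}) gives (\ref{low2}). \qed

\section*{Appendix B: Algorithm for the Selected Portfolio}

For $\cW=\cW_c$, the portfolio of Theorem \ref{th1} is computed as follows.
\begin{enumerate}
\item Set $l=0$.
\item Compute the realized kernel (\ref{rk}) with $K=K_l$. Obtain
$\hat\bSigma_l$ from the semidefinite program
$\min_{\mathbf A\succeq0}\|\mathbf A-\tilde\bSigma(K_l)\|_\infty$.
\item Solve the convex quadratic program
$\min_{\bw\in\cW_c}\bw^T\hat\bSigma_l\bw$.
\item If the minimum is at least $4^{-l}c^2$, or if $l=m$, return the minimizer
and the minimum. Otherwise increase $l$ by one and return to Step 2.
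\end{enumerate}
There are at most $1+\log n$ rounds. The matrices $\hat\bSigma_l$ do not depend
on $c$, so they can be reused for every level of gross exposure.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2008).
Designing realized kernels to measure the ex post variation of equity prices in
the presence of noise. {\em Econometrica} 76, 1481--1536.
\item Bartlett, P. L., Mendelson, S. and Neeman, J. (2012). $\ell_1$-regularized
linear regression: persistence and oracle inequalities. {\em Probab. Theory
Related Fields} 154, 193--224.
\item Bourgain, J. (2014). An improved estimate in the restricted isometry
problem. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in
Math. 2116, 65--70.
\item Cai, T. T., Hu, J., Li, Y. and Zheng, X. (2020). High-dimensional minimum
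variance portfolio estimation based on high-frequency data.
{\em J. Econometrics} 214, 482--494.
\item Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional
error-in-variables regression. {\em Ann. Statist.} 45, 2400--2426.
\item Fan, J. and Kim, D. (2018). Robust high-dimensional volatility matrix
estimation for high-frequency factor model. {\em J. Amer. Statist. Assoc.} 113,
1268--1283.
\item Fan, J., Li, Y. and Yu, K. (2012). Vast volatility matrix estimation using
high-frequency data for portfolio selection. {\em J. Amer. Statist. Assoc.} 107,
412--428.
\item Fan, J., Liao, Y. and Shi, X. (2015). Risks of large portfolios.
{\em J. Econometrics} 186, 367--387.
\item Fan, J., Zhang, J. and Yu, K. (2008). Asset allocation and risk assessment
with gross exposure constraints for vast portfolios. arXiv:0812.2604.
\item Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors, I and
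II. {\em ESAIM Probab. Stat.} 5, 225--260.
\item Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional
linear predictor selection and the virtue of overparametrization.
{\em Bernoulli} 10, 971--988.
\item Haviv, I. and Regev, O. (2017). The restricted isometry property of
subsampled Fourier matrices. In {\em Geometric Aspects of Functional Analysis},
Lecture Notes in Math. 2169, 163--179.
\item Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection
boundary in sparse regression. {\em Electron. J. Stat.} 4, 1476--1526.
\item Jagannathan, R. and Ma, T. (2003). Risk reduction in large portfolios: why
imposing the wrong constraints helps. {\em J. Finance} 58, 1651--1683.
\item Kim, D. and Wang, Y. (2016). Sparse PCA-based on high-dimensional It\^o
processes with measurement errors. {\em J. Multivariate Anal.} 152, 172--189.
\item Lecu\'e, G. and Mendelson, S. (2017). Regularization and the small-ball
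method II: complexity dependent error rates. {\em J. Mach. Learn. Res.} 18.
\item Markowitz, H. (1952). Portfolio selection. {\em J. Finance} 7, 77--91.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey.
{\em S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp. V.
\item Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and
fast rates. {\em Adv. Neural Inf. Process. Syst.} 23.
\item Tao, M., Wang, Y. and Zhou, H. H. (2013). Optimal sparse volatility matrix
estimation for high-dimensional It\^o processes with measurement errors.
{\em Ann. Statist.} 41, 1816--1864.
\end{list}

\end{document}
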